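\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}

\begin{document}
\title{The Deterministic Capacity of Relay Networks with Relay Private Messages: Five Users with Arbitrary Gains and Six Users with Equal Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear deterministic network in which $K$ users exchange private messages with each other through a relay, and with the relay itself. Zewail, Mohasseb, Nafie and El Gamal found its capacity region for three users. We determine it for up to five users with arbitrary non-reciprocal gains. The region is described by one packing of cycles of messages, which must serve both the uplink and the downlink. Already for four users it can be strictly smaller than the single sided genie bound, which had been stated to be tight. We also determine the region for six users with a common uplink gain and a common downlink gain. There, cyclic codes are not enough and the genie bound is not tight. Finally, for every $K$ and for users that do not adapt their transmissions to their received signals, we prove that the relay messages can be served first without loss.
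\end{abstract}

\section{Introduction}
The linear deterministic model of \cite{adt} keeps the broadcast and superposition features of a wireless channel and discards the noise. In this model, the cut set bound is tight when pairs of users exchange messages through a relay \cite{pairs}. For other message sets it is loose, and the single sided genie bound and the detour schemes were introduced in \cite{mokhtar} to close the gap. With reciprocal gains and a private message for every ordered pair of users, the capacity region was found for three users in \cite{ychannel} and for four users in \cite{four}.

In \cite{source}, Zewail, Mohasseb, Nafie and El Gamal allowed non-reciprocal gains and messages to and from the relay. They showed that the genie bound is the capacity region for three users. Their scheme serves the relay messages first and then treats a reduced network, and they conjectured that this procedure works for any number of users. The sequel \cite{sequel} states that the genie bound is also the capacity region for four users. We know of no exact result for more users in this setting.

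Coding along cycles of messages was used in \cite{ychannel} and, for the $K$-user MIMO Y-channel, in \cite{mimo}. The downlink alone, with equal gains, is an index coding problem. For that problem, cyclic codes were shown to be optimal for three users in \cite{ntz} and for four users in \cite{yn}. We borrow from \cite{yn} the idea of proving their optimality through a min-max theorem for cycle packings.

In this work we prove three results.
\begin{itemize}
\item Theorem \ref{five} gives the capacity region for $K\le5$ with arbitrary gains. Its converse couples the uplink with the downlink, and it shows that the four-user statement of \cite{sequel} fails for some non-reciprocal gains.
\item Theorem \ref{six} gives the capacity region for $K=6$ when the users have a common uplink gain and a common downlink gain. It needs a non-cyclic code and a further family of bounds.
\item Theorem \ref{reduce} proves the conjecture of \cite{source} for every $K$ and all gains, provided that the users are non-adaptive.
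\end{itemize}
The converses of the first two theorems hold for all codes, including nonlinear and adaptive ones.

Section \ref{main} gives the model and the two capacity regions, and Section \ref{ach} shows that they are achievable. Section \ref{red} treats the reduced network for general $K$. The converses are in Section \ref{upper}, and examples are in Section \ref{ex}. Section \ref{con} concludes the paper. Two lemmas are proved in the Appendix.

\section{The Main Result}\label{main}
The users form the set $V=\{1,\dots,K\}$, and the relay is node $0$. User $i$ has a nonnegative integer uplink gain $m_i$ and downlink gain $n_i$. In each channel use, user $i$ sends a vector in $\mathbb F_2^{m_i}$, and the relay receives the sum of these vectors, padded at the end with zeros. The relay then sends a binary vector, of which user $j$ receives the first $n_j$ entries. The entries are called levels.

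For distinct nodes $i,j\in\{0,\dots,K\}$ there is a message $W_{ij}$ from $i$ to $j$. The messages are independent and uniform. A rate tuple $R$ is achievable if there are codes of length $N\to\infty$ with vanishing error probability in which $W_{ij}$ has $NR_{ij}-o(N)$ bits. Every node may use all that it has received so far, so detour schemes are included. The capacity region is the set of achievable tuples, which is closed.

We regard the message from user $i$ to user $j$ as an arc $ij$, and we denote the set of these arcs by $A$. Relay messages are not arcs. For $S\subseteq V$, let $\In(S)$ be the set of arcs with head in $S$, let $\Out(S)$ be the set of arcs with tail in $S$, and let $\delta(S)=\In(S)\cup\Out(S)$. Arcs inside $S$ belong to all three sets. For a vector indexed by arcs we write $R(B)=\sum_{e\in B}R_e$. We also put
\[
R_{S0}=\sum_{i\in S}R_{i0},\quad R_{0S}=\sum_{j\in S}R_{0j},\quad m(S)=\max_{i\in S}m_i,\quad n(S)=\max_{j\in S}n_j .
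\]
Sort the users by increasing uplink gain, breaking ties arbitrarily, and let $T_k$ consist of the first $k$ users. Define $S_k$ in the same way from the downlink gains.

A \emph{cycle packing} assigns a weight $\lambda_C\ge0$ to each directed cycle $C$, including those of length two, so that $\sum_{C\ni e}\lambda_C\le R_e$ for every arc $e$. Let $\lambda(S)$ be the total weight of the cycles whose users all lie in $S$.

\begin{thm}\label{five}
Let $K\le5$ and let the gains be arbitrary. A rate tuple is achievable if and only if there is a cycle packing $\lambda$ such that, for $k=1,\dots,K$,
\begin{align}
R_{T_k0}+R(\Out(T_k))-\lambda(T_k)&\le m(T_k),\label{ul}\\
R_{0S_k}+R(\In(S_k))-\lambda(S_k)&\le n(S_k).\label{dl}
\end{align}
\end{thm}

For comparison, the single sided genie bound says that $R_{S0}+R(B)\le m(S)$ for every acyclic $B\subseteq\Out(S)$, and that $R_{0S}+R(B)\le n(S)$ for every acyclic $B\subseteq\In(S)$. For $K=3$, packing the 2-cycles first and then the remaining triangle maximizes all the $\lambda(S)$ at once. Theorem \ref{five} then reduces to this bound, which is Theorem 1 of \cite{source}.

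For six users we need partial orders. Given a partial order $\pi$ on $V$, let $\ell_\pi(ij)$ be $1$ if $i\prec j$, $0$ if $j\prec i$, and $\frac12$ if $i$ and $j$ are incomparable. A \emph{chevron} is the partial order generated by
\begin{equation}\label{chev}
1\prec3\prec5,\qquad 2\prec4\prec5,\qquad 1\prec6,\qquad 2\prec6,
\end{equation}
or its reverse, under any relabeling of the users.

\begin{thm}\label{six}
Let $K=6$, and let $m_i=m$ and $n_i=n$ for all users $i$. A rate tuple is achievable if and only if
\begin{equation}\label{sixeq}
\sum_{ij\in A}\ell_\pi(ij)R_{ij}\le n^*:=\min(m-R_{V0},\,n-R_{0V})
\end{equation}
for every $\pi$ that is a linear order or a chevron.
\end{thm}

The linear orders in (\ref{sixeq}) give the genie bound. The chevrons give the additional inequalities.

\section{Achievability}\label{ach}
A block of $N$ channel uses acts as one use with all gains multiplied by $N$, because the relay can forward each block during the next one. Both regions are rational polytopes. It therefore suffices to treat rational tuples, and we may scale all quantities to integers.

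\subsection{A Rank Condition}
We adapt the matrix description of linear index codes \cite{bbjk} to two hops with unequal gains. Let $\mathbf w$ be the vector of all message bits, including those of the relay messages. Call a square binary matrix $G$, indexed by these bits, \emph{admissible} if each entry of $G\mathbf w$ equals the corresponding bit plus a linear combination of bits that originate at its recipient. A row belongs to the recipient of its bit, and a column belongs to the sender.

\begin{lemm}\label{rank}
Let $G$ be admissible. Suppose that, for every $k$, the columns of $T_k$ have rank at most $m(T_k)$ and the rows of $S_k$ have rank at most $n(S_k)$. Then all bits can be delivered in one channel use.
\end{lemm}
\begin{proof}
The column spaces of $T_1,\dots,T_K$ are nested, so they are spanned by initial segments of one ordered basis. User $i$ sends the coordinates, in this basis, of its own contribution to $G\mathbf w$. These lie in the first $m_i$ levels. The relay receives their sum and adds its own contribution. It thus learns $G\mathbf w$ and decodes its messages.

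The row spaces of $S_1,\dots,S_K$ are also spanned by initial segments of one ordered basis. The relay computes the products of these basis vectors with $\mathbf w$ from $G\mathbf w$ and sends them in order. From the first $n_j$ of them, user $j$ obtains its entries of $G\mathbf w$, and it cancels its own bits.
\end{proof}

\subsection{The Cycle Scheme}
Take an integer cycle packing. For each unit of weight on a cycle, reserve one bit on each of its arcs, say $w_1,\dots,w_c$ in cyclic order. Let the entry of $G\mathbf w$ at $w_s$ be $w_s+w_{s+1}$, with indices modulo $c$. On all other bits let $G$ be the identity. This matrix is admissible and block diagonal.

In the block of a cycle, each user of the cycle owns one row and one column. The rows sum to zero, and so do the columns. Hence the ranks in Lemma \ref{rank} are at most the left sides of (\ref{ul}) and (\ref{dl}). This proves achievability in Theorem \ref{five}.

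\subsection{The Scheme for Six Users}
Call a linear space of assignments to the bits on $A$ a \emph{kernel} if it has the following property for every user $j$: an assignment that vanishes on $\Out(j)$ also vanishes on $\In(j)$. Kernels are storage codes in the sense of \cite{mazumdar}.

On a kernel, the bits on $\In(j)$ are a linear function of those on $\Out(j)$. These functions, with the identity on the relay messages, define an admissible matrix whose block on $A$ annihilates the kernel. If the kernel has dimension $\sigma$, this block has rank at most $R(A)-\sigma$. By Lemma \ref{rank}, it suffices to find a kernel of dimension at least $R(A)-n^*$.

Kernels on disjoint sets of bits combine by direct sum, with zeros on unused bits. One bit on each arc of a cycle gives a kernel of dimension one, namely the constant assignments. Our second building block is a \emph{fence}. It consists of the nine arcs $u_sv_s$ and $v_su_t$, $s\ne t$, on six users $u_1,u_2,u_3,v_1,v_2,v_3$. Choose bits with $\xi_1+\xi_2+\xi_3=0$, and put $\xi_s$ on all three arcs at $u_s$. User $u_s$ has $\xi_s$ on its outgoing arc, and user $v_s$ has the other two bits on its outgoing arcs. So a fence has a kernel of dimension two.

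\begin{lemm}\label{delete}
Suppose that a set of bits has a kernel of dimension $\sigma$. After deleting a bit $x$ from $i$ to $j$ and a bit $y$ from $j$ to $i$, the remaining bits have a kernel of dimension at least $\sigma-1$.
\end{lemm}
\begin{proof}
Consider the kernel vectors that vanish on all outgoing bits of $i$ other than $x$. For these, $x=0$ implies $y=0$, so the values $(x,y)$ lie on one line through the origin of $\mathbb F_2^2$. User $j$ gives a line in the same way. There are three such lines, so we can choose one different from both.

Keep only the vectors with $(x,y)$ on the chosen line. This loses at most one dimension. If a kept vector vanishes on the other outgoing bits of $i$, or on those of $j$, then $x=y=0$. Hence deleting the two coordinates is injective and leaves a kernel.
\end{proof}

Let $\mathcal P$ be the polytope of vectors $\ell\ge0$ on $A$ with $\ell(ij)+\ell(ji)=1$ for all pairs and $\ell(C)\ge1$ for all directed triangles $C$. Let $\mathcal Q$ consist of those $\ell\in\mathcal P$ with $\ell(F)\ge2$ for all fences $F$.

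\begin{lemm}\label{poly}
For $K=6$, every point of $\mathcal Q$ is a convex combination of vectors $\ell_\pi$ of linear orders and chevrons.
\end{lemm}
\begin{proof}See the Appendix.\end{proof}

Let $R$ satisfy (\ref{sixeq}), and put $\sigma=\min_{\ell\in\mathcal Q}\ell\cdot R$. Reversing $\pi$ changes $\ell_\pi\cdot R$ into $R(A)-\ell_\pi\cdot R$. So Lemma \ref{poly} gives $\sigma\ge R(A)-n^*$. By linear programming duality there are weights $\lambda_C\ge0$ on triangles, $\nu_F\ge0$ on fences, and $\mu_D$ of either sign on 2-cycles, such that
\[
\sum_C\lambda_C\mathbf 1_C+\sum_F\nu_F\mathbf 1_F+\sum_D\mu_D\mathbf 1_D\le R\ \text{ on }A,\qquad
\sum_C\lambda_C+2\sum_F\nu_F+\sum_D\mu_D=\sigma .
\]
After scaling, these weights are integers. For each negative $\mu_D$, add $|\mu_D|$ pairs of opposite bits on $D$. Cycles and fences then give a kernel whose dimension is $\sigma$ plus the number of added pairs. Deleting these pairs by Lemma \ref{delete} leaves a kernel of dimension at least $\sigma$. This proves achievability in Theorem \ref{six}.

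\section{The Reduced $K$-User Relay Network}\label{red}
Call the users \emph{non-adaptive} if their transmissions depend only on their own messages, as in the schemes above. In this case we may take a code of length $N$ to be a code for one use of the network with gains $\lfloor Nm_i\rfloor$ and $\lfloor Nn_j\rfloor$. This definition also makes sense for real gains. Serving the relay messages first, as in \cite{source}, leaves the reduced gains
\[
m_i'=\min_{k:\,i\in T_k}\bigl(m(T_k)-R_{T_k0}\bigr),\qquad
n_j'=\min_{k:\,j\in S_k}\bigl(n(S_k)-R_{0S_k}\bigr).
\]

\begin{thm}\label{reduce}
Let $K$ and the gains be arbitrary. A tuple $R$ is achievable with non-adaptive users if and only if the reduced gains are nonnegative and $(R_e)_{e\in A}$ is achievable with non-adaptive users in the network with gains $m',n'$ and no relay messages. The codes may be nonlinear.
\end{thm}

From here on, $W$ denotes the messages between users, $U$ denotes the messages to the relay, and $Y_j$ denotes everything that node $j$ receives. Shannon entropy and mutual information are written $\sH$ and $\sI$.

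\begin{proof}
Number the users so that $T_k=\{1,\dots,k\}$ when we treat the uplink, and so that $S_k=\{1,\dots,k\}$ when we treat the downlink.

For sufficiency, allocate the uplink levels in the order $k=1,\dots,K$. At stage $k$, give $m_k'-m_{k-1}'$ levels per channel use to the reduced network, where $m_0'=0$, and give $R_{k0}$ levels to $W_{k0}$. The first $k$ stages use $m_k'+R_{T_k0}\le m_k$ levels, so user $k$ reaches all of them. The downlink is allocated in the same way.

For necessity, take codes of length $N$ with error probability at most $\epsilon=\epsilon_N>0$, where $\epsilon_N\to0$. We simulate $L$ independent runs of such a code on the reduced network. The $L$ values of $U$ are common randomness, known to all nodes.

\emph{Uplink.} Write $Y_0=(B_1,\dots,B_K)$, where $B_k$ consists of the levels reached by user $k$ but not by users $1,\dots,k-1$. The messages $U_{\le k}$ of the first $k$ users are independent of $(B_{>k},U_{>k})$. The messages sent by the relay are independent of $(U,Y_0)$, so Fano's inequality gives $\sH(U|Y_0)=o(N)$. Hence $\sI(B_{\le k};U_{\le k}|B_{>k},U_{>k})\ge NR_{T_k0}-o(N)$, and
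\begin{equation}\label{sw}
\sum_{l\le k}\sH(B_l|B_{>l},U)=\sH(B_{\le k}|B_{>k},U)\le N(m_k-R_{T_k0})+o(N).
\end{equation}
The left side is nondecreasing in $k$, so it is at most $Nm_k'+o(N)$.

For large $L$, the $L$ values of $B_l$ can be recovered with high probability from the side information $(B_{>l},U)$ and a binary linear hash of any rate above $\sH(B_l|B_{>l},U)$ \cite{csiszar}. Following K\"orner and Marton \cite{km}, all users $k\ge l$ apply the same hash to their contributions to $B_l$ and send the results on the same levels. The relay receives the hash of $B_l$ and decodes $B_K,\dots,B_1$ in turn. User $k$ needs only the first $L(Nm_k'+o(N))$ levels.

\emph{Downlink.} The signal $Y_0$ is a function of $(W,U)$. Given $(W,U)$, the relay's messages to $S_k$ can be decoded from $Y_k$. Therefore
\begin{equation}\label{sr}
\sI(Y_0;Y_1,\dots,Y_k|U)\le\sH(Y_k)-\sH(Y_k|W,U)\le N(n_k-R_{0S_k})+o(N).
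\end{equation}
Again the left side is nondecreasing, so it is at most $Nn_k'+o(N)$. In particular, all reduced gains are nonnegative.

We use the successive refinement theorem \cite{rimoldi}, applied separately for each value of $U$. It gives a layered description of the $L$ values of $Y_0$ whose first $k$ layers have rate arbitrarily close to the left side of (\ref{sr}). For prescribed bounded distortion measures, these layers yield reproductions $\hat Y_k$ whose mean distortion exceeds that of $Y_k$ by arbitrarily little. The relay broadcasts the layers in order.

As the distortion of a value $\hat y_k$, take the probability, given $(Y_0,U)$, that the decoder of user $k$ errs on a message from another user when it is fed $\hat y_k$. In each run, both $Y_k$ and $\hat Y_k$ are conditionally independent of $W$ given $(Y_0,U)$. So mean distortion equals error probability in both cases. For large $L$, each user therefore errs in an expected fraction at most $2\epsilon$ of the runs.

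\emph{Removing the errors.} Encode each message across the runs with a code that corrects a fraction $\sqrt\epsilon$ of symbol errors. By the Gilbert--Varshamov bound, the rate loss tends to zero with $\epsilon$. Add a uniform dither known to all nodes, so that the runs remain independent and uniform. By Markov's inequality, the error probability is at most $2K\sqrt\epsilon$. Fix the dither and the values of $U$ so that this bound still holds.

Lengthening the block by a factor $1+o(1)$ absorbs the $o(N)$ terms for all positive reduced gains. If $m_k'=0$, then $R_{kj}=0$ for all users $j$, because $NR_{kj}\le\sH(B_{\le k}|B_{>k},U)+o(N)$. The signal of user $k$ is then a function of $U$, and the relay adds it itself. If $n_k'=0$, then $NR_{ik}\le\sI(Y_0;Y_k|U)+o(N)$ shows that user $k$ has nothing to receive from other users.
\end{proof}

\section{An Upper Bound Beyond the Single Sided Genie}\label{upper}
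\subsection{For Any Number of Users}
As in the linear programming bounds for index coding \cite{bkl}, we keep only the polymatroid properties of entropy. A polymatroid is a nondecreasing submodular set function $H$ with $H(\emptyset)=0$. Commas denote unions, and $H(B|C)=H(B,C)-H(C)$. We say that $C$ \emph{determines} $B$ if $H(B|C)=0$.

Let $A$ be any set of arcs with rates $R_e$, where parallel arcs are allowed. A \emph{profile} is a polymatroid $H$ on $A\cup\{Y_1,\dots,Y_K\}$ such that
\[
H(e)\le R_e\quad(e\in A),\qquad H(\In(j)\,|\Out(j),Y_j)=0\quad(j\in V).
\]
With $Y_S=\{Y_j:j\in S\}$, its downlink and uplink \emph{savings} are
\[
\alpha(S)=H(A|Y_S)-R(\In(V\setminus S)),\qquad \beta(S)=H(A|Y_V,\Out(V\setminus S)).
\]

\begin{lemm}\label{profile}
Every achievable tuple has a profile such that, for all nonempty $S\subseteq V$,
\[
\alpha(S)\ge R_{0S}+R(\In(S))-n(S),\qquad \beta(S)\ge R_{S0}+R(\Out(S))-m(S).
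\]
This remains true if messages are split into parallel arcs.
\end{lemm}
\begin{proof}
Identify each arc with its message, and let $H$ be a subsequential limit of $\frac1N\sH(\cdot|U)$. By Fano's inequality, $H$ is a profile.

We have $\sH(Y_S)\le Nn(S)$. Also $\sH(Y_S|W,U)\ge NR_{0S}-o(N)$, because the users in $S$ decode their messages from the relay. Hence $\sI(W;Y_S|U)\le N(n(S)-R_{0S})+o(N)$, which is the bound on $\alpha(S)$.

Let $\Omega$ consist of all messages that originate outside $S$, including those sent by the relay. Given $\Omega$ and the past outputs at the relay, the current inputs of all users outside $S$ are known. Hence $\sH(Y_0|\Omega)\le Nm(S)$. Moreover, $Y_V$ is a function of $(Y_0,\Omega)$, and $\sH(U|Y_0,\Omega)=o(N)$. Thus
\begin{align*}
\sH(W|Y_V,W_{\Out(V\setminus S)},U)&\ge\sH(W,U|Y_0,\Omega)-o(N)\\
&\ge N\bigl(R_{S0}+R(\Out(S))-m(S)\bigr)-o(N).\qedhere
\end{align*}
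\end{proof}

The next lemma shows that no code gains by leaving a 2-cycle unused.

\begin{lemm}\label{pair}
Suppose that a profile has opposite arcs $x=ij$ and $y=ji$ of the same rate $c$. Then $A'=A\setminus\{x,y\}$ has a profile whose savings on $S$ are smaller by at most $c$ if $i,j\in S$, and are no smaller otherwise.
\end{lemm}
\begin{proof}
Adjoin an element $Z$ by setting $H(B,Z)=\min\{H(B)+c,\,H(B,x,y)\}$. This is the principal extension of a polymatroid, which is again a polymatroid \cite{lovasz}. One may think of $Z$ as a random hash of $(x,y)$ of rate $c$. The definition gives
\[
H(Z)\le c,\qquad H(Z|x,y)=0,\qquad H(x,y|B,Z)=[H(x,y|B)-c]^+ .
\]
Since $H(x,y|\Out(i)\setminus\{x\},Y_i)\le H(x)\le c$, the elements $\Out(i)\setminus\{x\}$, $Y_i$ and $Z$ determine $x$ and $y$, and hence $\In(i)$. The same holds for $j$. So $H(\cdot|Z)$ is a profile on $A'$.

If $S$ contains $i$ or $j$, then $H(A'|Y_S,Z)=H(A|Y_S,Z)\ge H(A|Y_S)-c$. Otherwise $H(A'|Y_S,Z)\ge H(A|Y_S,x,y)\ge H(A|Y_S)-2c$. The term $R(\In(V\setminus S))$ drops by $c\,|\{i,j\}\setminus S|$. This proves the claim for $\alpha$.

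The new value of $\beta(S)$ equals $H(A|Y_V,Z,\Out(V\setminus S)\cap A')$, which is at least $\beta(S)-c$. If $i$ or $j$ is outside $S$, then $Y_V$ and $\Out(V\setminus S)$ determine $Z$, so the new value is at least $\beta(S)$.
\end{proof}

\subsection{For Five Users}
We may assume $K=5$, by adding users with zero gains and rates. Split each arc $ij$ into a part of rate $\min(R_{ij},R_{ji})$ and a remainder. Put the first parts into the packing as 2-cycles, and remove them by Lemma \ref{pair}. Of the two remainders between two users, at least one has rate zero, and we delete one such arc. What is left is a tournament. By Lemma \ref{profile}, the converse of Theorem \ref{five} follows if every profile on a tournament $A$ with five users admits a cycle packing with
\begin{equation}\label{goal}
\lambda(S_k)\ge\alpha(S_k),\qquad \lambda(T_k)\ge\beta(T_k),\qquad k=1,\dots,5 .
\end{equation}
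We now construct this packing.

\subsubsection{The three weakest users}
Suppose that $S$ contains no cycle. Order $S$ so that every arc inside it enters an earlier user. Decoding in this order shows that $Y_S$ and $\In(V\setminus S)$ determine $A$. Hence $\alpha(S)\le0$. Also $\beta(S)=0$, because $Y_V$ and $\Out(V\setminus S)$ determine $\In(V\setminus S)$. This settles (\ref{goal}) for $k\le2$.

Put $a=[\alpha(S_3)]^+$ and $b=\beta(T_3)$. If $S_3=T_3$, keep the larger of the two numbers and replace the other by zero. If $a>0$, then $S_3$ carries a directed triangle $\Delta$; otherwise let $\Delta=\emptyset$. Define $\Gamma$ in the same way from $b$ and $T_3$. The sets $\Delta$ and $\Gamma$ share at most one arc.

\begin{lemm}\label{tri}
The following hold.
\begin{enumerate}
\item[(i)] $H(e'|e,Y_{S_3})\le R_{e'}-a$ for distinct $e,e'\in\Delta$.
\item[(ii)] $H(e|A\setminus\Gamma,Y_V)=b$ for $e\in\Gamma$.
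\item[(iii)] $a\mathbf 1_\Delta+b\mathbf 1_\Gamma\le R$.
\end{enumerate}
\end{lemm}
\begin{proof}
(i) Put $f=H(\cdot|Y_{S_3})$, and let $x,y,z$ be the arcs of $\Delta$ in cyclic order. Let $v$ be the head of $x$, and put $O_v=\Out(v)\setminus\Delta$. Under $f$, the arcs $y$ and $O_v$ determine $x$. So
\[
f(O_v|\Delta)\le f(O_v|x,y)=f(O_v|y)-f(x|y)\le R(O_v)-f(x|y).
\]
The corresponding bounds hold at the other two users. The three sets $O_v$ are disjoint subsets of $\In(V\setminus S_3)$, and $\Delta\cup\In(V\setminus S_3)$ determines $A$ under $f$. The chain rule now gives
\[
a\le f(x,y,z)-f(x|y)-f(y|z)-f(z|x)\le f(x)-f(x|y)=f(y)-f(y|x).
\]
Any two arcs of a triangle are consecutive, so (i) follows.

(ii) Given $Y_V$, the set $\Out(V\setminus T_3)$ determines $A\setminus\Gamma$. Hence $b=H(\Gamma|A\setminus\Gamma,Y_V)$. Under this conditioning, each arc of $\Gamma$ determines the preceding one, and so all three.

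(iii) For an arc in only one triangle, use (i) or (ii). If $e'$ is in both, take $e\in\Delta\setminus\Gamma$. Then $b\le H(e'|e,Y_{S_3})\le R_{e'}-a$.
\end{proof}

\subsubsection{The strongest users}
Write $S_4=V\setminus\{p\}$ and $T_4=V\setminus\{q\}$, where $p=q$ is allowed. We need many cycles that avoid $p$ and many that avoid $q$. To obtain them, we lower the weights of the arcs entering $p$ and leaving $q$, and we show that a large packing survives. Put
\[
g=H(\cdot|Y_{S_4}),\qquad J=\In(p),\qquad P=\Out(p),\qquad Q=\Out(q).
\]
Under $g$, the set $\Out(j)$ determines $\In(j)$ for every $j\ne p$. Since $p\notin S_3$ and $q\notin T_3$, we have $\Delta\cap J=\Gamma\cap Q=\emptyset$.

List the arcs of $Q$ with the arc of $\Delta$, if there is one, first. List the arcs of $J$ with the arc of $\Gamma$, if there is one, last. Define
\begin{align*}
r_e&=g(e\,|\,\text{earlier arcs of }Q)\ \text{ for }e\in Q, & r_e&=R_e\ \text{ otherwise},\\
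d_e&=g(e\,|\,P,Q,\text{earlier arcs of }J)\ \text{ for }e\in J, & d_e&=0\ \text{ otherwise},
\end{align*}
and put $t=g(J|P)-g(J|P,Q)\ge0$. Then $0\le d\le r\le R$, the vector $d$ vanishes on $Q$, and
\[
r(Q)=g(Q),\qquad d(J)=g(J|P,Q).
\]
If $p=q$, then $t=0$. In a linear order, call an arc \emph{forward} if its tail precedes its head. Square brackets around a condition denote its indicator.

\begin{lemm}\label{order}
For every linear order of the users, with forward arcs $X$,
\[
g(A)\le r(X)+d(J\setminus X)+t\,[p\prec q]-a\,\bigl[|X\cap\Delta|=2\bigr]-b\,\bigl[|X\cap\Gamma|=2\bigr].
\]
\end{lemm}
\begin{proof}See the Appendix.\end{proof}

\subsubsection{The packing}
We use the following known min-max theorem.

\begin{fact}[\cite{bfm,np}]\label{minmax}
In a digraph on at most five vertices with nonnegative arc weights, the largest total weight of a cycle packing equals the smallest weight of the forward arcs of a linear order.
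\end{fact}

Give $A$ the weights $\omega=r-d-a\mathbf 1_\Delta-b\mathbf 1_\Gamma$. If $p\ne q$, add an auxiliary arc $pq$ of weight $t$. A directed triangle has one or two forward arcs. So Lemma \ref{order} says that the forward arcs of every order weigh at least
\[
\theta=g(A)-d(J)-a-b .
\]

By $d\le r$ and Lemma \ref{tri}(iii), only two arcs can have negative weight: the arc of $\Gamma\cap J$ and the arc of $\Delta\cap Q$. Let $\kappa_p$ and $\kappa_q$ be the negative parts of their respective weights, or zero if the arc does not exist. Raise the weights of these arcs by $\kappa_p$ and $\kappa_q$, and add their reverses as auxiliary arcs of weights $\kappa_p$ and $\kappa_q$. All weights are now nonnegative, and the forward weight of every order has grown by $\kappa_p+\kappa_q$. Fact \ref{minmax} gives a packing of weight at least $\theta+\kappa_p+\kappa_q$. Discard the cycles that use an auxiliary arc, and call the rest $\lambda'$.

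Auxiliary arcs occur only if $p\ne q$, and none of them enters $p$ or leaves $q$. Before discarding, the cycles through $p$ therefore weigh at most $\omega(J)+\kappa_p$. The only auxiliary arc that a cycle avoiding $p$ can use is the one of weight $\kappa_q$. The same reasoning applies to $q$ and its outgoing arcs. Hence
\[
\lambda'(S_4)\ge\theta-\omega(J),\qquad \lambda'(T_4)\ge\theta-\omega(Q),\qquad \lambda'(V)\ge\theta-t .
\]

Obtain $\lambda$ from $\lambda'$ by adding $\Delta$ with weight $a$ and $\Gamma$ with weight $b$. The load on the arcs is at most $\max(r-d,\ a\mathbf 1_\Delta+b\mathbf 1_\Gamma)\le R$. So $\lambda$ is a cycle packing, and it satisfies (\ref{goal}) for $k=3$. The two triangles add $a+b-b|\Gamma\cap J|$ to $\lambda'(S_4)$ and $a+b-a|\Delta\cap Q|$ to $\lambda'(T_4)$. Substituting $\theta$ and $\omega$ gives
\begin{align*}
\lambda(S_4)&\ge g(A)-r(J)\ge\alpha(S_4),\\
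\lambda(T_4)&\ge g(A|Q)-g(J|P,Q),\\
\lambda(V)&\ge g(A)-g(J|P).
\end{align*}
Finally, $P$ and $Y_p$ determine $J$. So for every $C\subseteq A$,
\begin{align*}
g(A|C)-g(J|P,C)&=g(P|C)+g(A|J,P,C)\\
&\ge H(P|C,Y_V)+H(A|J,P,C,Y_V)=H(A|C,Y_V).
\end{align*}
Taking $C=Q$ gives $\lambda(T_4)\ge\beta(T_4)$. Taking $C=\emptyset$ gives $\lambda(V)\ge\alpha(V)=\beta(V)$. This proves (\ref{goal}) and completes the proof of Theorem \ref{five}.

\subsection{For Six Users}
Take the profile of Lemma \ref{profile} on all thirty arcs, and put $h=H(\cdot|Y_V)$. Then $h(A)=\alpha(V)=\beta(V)\ge R(A)-n^*$. We show that $h(A)\le\ell_\pi\cdot R$ for every linear order or chevron $\pi$. This gives (\ref{sixeq}) for the reverse of $\pi$, which suffices.

For $B\subseteq A$, let $\langle B;j_1,\dots,j_s\rangle$ be the total rate of the arcs outside $B$ that leave some $j_l$ and enter none of $j_1,\dots,j_{l-1}$. Decoding at these users in turn gives
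\begin{equation}\label{chain}
h\bigl(B\cup\delta(\{j_1,\dots,j_s\})\bigr)\le h(B)+\langle B;j_1,\dots,j_s\rangle .
\end{equation}
With $B=\emptyset$, this is the claim for linear orders.

For the chevron (\ref{chev}), put $B_1=\delta(\{1,3\})$ and $B_2=\delta(\{2,4\})$. Four uses of (\ref{chain}), together with $h(B_1\cup B_2)+h(B_1\cap B_2)\le h(B_1)+h(B_2)$, give
\[
2h(A)\le\langle\emptyset;1,3\rangle+\langle\emptyset;2,4\rangle+\langle B_1\cup B_2;5,6\rangle+\langle B_1\cap B_2;1,2,6,3,4,5\rangle .
\]
For its reverse, put $B_1=\delta(\{4,5\})$ and $B_2=\delta(\{5,6\})$. In the same way,
\[
2h(A)\le\langle\emptyset;5,4\rangle+\langle\emptyset;6,5\rangle+\langle B_1\cup B_2;2,3,1\rangle+\langle B_1\cap B_2;3,6,1,4,2\rangle .
\]
The terms count the following arcs.
\[
\begin{array}{c|l|l}
\text{term}&\text{chevron (\ref{chev})}&\text{its reverse}\\\hline
1&12,13,14,15,16,32,34,35,36&51,52,53,54,56,41,42,43,46\\
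2&21,23,24,25,26,41,43,45,46&61,62,63,64,65,51,52,53,54\\
3&56&21,23,31\\
4&13,15,16,24,25,26,63,64,65,35,45&31,32,34,36,61,62,12,14,42
\end{array}
\]
In each column, the arc $ij$ appears exactly $2\ell_\pi(ij)$ times. This completes the proof of Theorem \ref{six}.

\section{Numerical Examples}\label{ex}
In each example the listed arcs have a common rate $\rho$, and all other rates are zero.

\emph{Four users.} Take the gains $(m_1,\dots,m_4)=(3,3,4,3)$ and $(n_1,\dots,n_4)=(3,3,3,4)$, and the arcs $12,23,31,24,41$. The only cycles are $(1,2,3)$ and $(1,2,4)$. An acyclic set has at most four of the five arcs. It has at most three arcs of $\Out(\{1,2,4\})$ and at most three of $\In(\{1,2,3\})$. So $\rho=1$ satisfies the genie bound. However, Theorem \ref{five} requires
\[
4\rho-\lambda_{(1,2,4)}\le3,\qquad 4\rho-\lambda_{(1,2,3)}\le3,\qquad \lambda_{(1,2,3)}+\lambda_{(1,2,4)}\le\rho .
\]
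The largest achievable rate is $\rho=6/7$, with weight $3/7$ on each cycle. The uplink and the downlink need the message $W_{12}$ in different cycles. Thus Theorems 1 and 2 of \cite{sequel} do not hold for all non-reciprocal gains.

\emph{Six users, a fence.} Take all gains equal to $n$, and the arcs
\begin{equation}\label{fence}
F_0=\{31,42,65,14,16,23,26,53,54\}.
\end{equation}
The fence kernel achieves $\rho=n/7$, which meets the genie bound. Every cycle uses at least two of the arcs $31,42,65$, so the cycle scheme cannot exceed $\rho=2n/15$.

\emph{Six users, a M\"obius ladder.} With the same gains, take
\begin{equation}\label{ladder}
M_0=\{31,42,65,14,23,53,54,61,62,36,46\}.
\end{equation}
Each arc lies on at most two of the five cycles $(1,4,6)$, $(4,6,5)$, $(3,6,5)$, $(2,3,6)$, $(1,4,2,3)$. So an acyclic set has at most eight arcs, and the genie bound allows $\rho=n/8$. The reverse of (\ref{chev}) gives $\rho\le2n/17$, and weight $\rho/2$ on each of the five cycles achieves this rate.

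\section{Conclusions}\label{con}
We found the capacity region of the deterministic relay network with relay private messages for up to five users with arbitrary gains, and for six users with common uplink and downlink gains. In both cases, linear codes with non-adaptive users are optimal. Three is the largest number of users for which the genie bound is always tight, and five is the largest for which the cycle scheme is always optimal. For any number of non-adaptive users, the relay messages only reduce the gains. We leave open the capacity for six users with unequal gains and for more users, and the reduction for adaptive users in those cases.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{poly}}
We use the known description of the linear ordering polytope on six points. The inequalities come from \cite{gjr}. The completeness of the list, which has 910 facets in five classes, has been verified by computer enumeration \cite{mr}.

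\begin{fact}\label{lop}
A point $\ell\in\mathcal P$ is a convex combination of linear orders if and only if $\ell(F)\ge2$ for all fences $F$, and $\ell(M)\ge3$ for all relabelings $M$ of (\ref{ladder}) and of its reverse.
\end{fact}

\subsubsection*{1) Points beyond a fence}
Put $(u_1,u_2,u_3)=(3,4,6)$ and $(v_1,v_2,v_3)=(1,2,5)$, which gives the fence $F_0$ of (\ref{fence}). Let $\chi$ be the partial order whose relations are $u_t\prec v_s$ for $s\ne t$. We claim that every $\ell\in\mathcal P$ with $\ell(F_0)\le2$ is a convex combination of $\ell_\chi$ and linear orders.

For $s\ne t$ define
\begin{align*}
\phi_{st}&=\ell(v_su_t),\\
\psi_{st}&=\ell(v_su_t)+\ell(u_tu_s)+\ell(u_sv_s)-1,\\
\psi'_{st}&=\ell(v_su_t)+\ell(u_tv_t)+\ell(v_tv_s)-1 .
\end{align*}
These eighteen affine functions are nonnegative on $\mathcal P$ and vanish at $\ell_\chi$. They satisfy
\begin{gather}
\psi_{st}+\psi_{ts}=\psi'_{st}+\psi'_{ts}=\phi_{st}+\phi_{ts}+\ell(u_sv_s)+\ell(u_tv_t)-1,\label{sq}\\
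\sum_{s\ne t}(\phi_{st}+\psi_{st})=2\ell(F_0)-3 .\label{tot}
\end{gather}
They also determine $\ell$. Indeed, (\ref{sq}) gives the three pairwise sums of the numbers $\ell(u_sv_s)$, and the definitions then give the remaining entries.

Let $\{r,s,t\}=\{1,2,3\}$. The order $(u_r,v_s,u_s,v_t,u_t,v_r)$ has $\ell(F_0)=2$ and $\phi_{st}=1$. By (\ref{sq}) and (\ref{tot}), the other seventeen functions vanish on it. Give this order the weight $\phi_{st}(\ell)$.

Next consider the four orders $(\{u_s,u_t\},v_r,u_r,\{v_s,v_t\})$, where each pair in braces is arranged in either way. They have $\ell(F_0)=2$. The arrangement of the first pair selects which of $\psi_{st},\psi_{ts}$ equals one, and that of the last pair does the same for $\psi'_{st},\psi'_{ts}$. All other functions vanish. By (\ref{sq}), we can give these four orders nonnegative weights with marginals $(\psi_{st}(\ell),\psi_{ts}(\ell))$ and $(\psi'_{st}(\ell),\psi'_{ts}(\ell))$. Do this for each unordered pair $\{s,t\}$.

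By (\ref{tot}), the weights assigned so far sum to at most one. Give the remaining weight to $\ell_\chi$. The resulting combination agrees with $\ell$ on all eighteen functions, so it equals $\ell$.

\subsubsection*{2) Points beyond a ladder}
Let $\ell\in\mathcal Q$ not be a convex combination of linear orders. By Fact \ref{lop}, after relabeling and possibly reversing all arcs, we have $\ell(M_0)<3$. We apply the rotation of \cite{bkg} at user $6$. For $i,j\ne6$ put
\[
\ell^*(6i)=\ell(i6),\qquad \ell^*(i6)=\ell(6i),\qquad \ell^*(ij)=\ell(ij)+\ell(j6)+\ell(6i)-1 .
\]
This map is an affine involution. It exchanges the constraint $\ell(ij)\ge0$ with that of the triangle $(i,j,6)$, and it fixes the sums over triangles that avoid $6$. So it preserves $\mathcal P$. It sends a linear order to the order in which the users before $6$ and the users after $6$ are exchanged as blocks.

Direct substitution shows that the map exchanges the chevron (\ref{chev}) with $\chi$, and that $\ell^*(F_0)=\ell(M_0)-1<2$. By part 1, $\ell^*$ is a convex combination of $\ell_\chi$ and linear orders. Rotating back expresses $\ell$ as a convex combination of a chevron and linear orders. \hfill$\square$

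\subsection*{B. Proof of Lemma \ref{order}}
We bound $g(A)$ by the chain rule, revealing the arcs in steps. The cost of a step is the value of $g$ on the new arcs, conditioned on those already revealed. Dropping part of the conditioning can only raise the cost.

By the definition of $r$,
\begin{equation}\label{costq}
g(B\,|\,Q\setminus B)\le r(B)\qquad\text{for }B\subseteq Q .
\end{equation}
If $J'$ is an initial segment of the list of $J$ and $B\subseteq J'$, then
\begin{equation}\label{costp}
g(B\,|\,P,Q,J'\setminus B)\le d(B),\qquad g(B\,|\,P,J'\setminus B)\le d(B)+t .
\end{equation}
The first bound follows from the definition of $d$. For the second, write $I_g$ for mutual information under $g$. The two left sides differ by $I_g(B;Q|P,J'\setminus B)$, which is at most $I_g(J;Q|P)=t$ by the chain rule.

\subsubsection*{1) Saving $a$}
Suppose that $\Delta$ has two forward arcs. At most one of them is in $Q$, at most one is in $\Gamma$, and no arc is in both $Q$ and $\Gamma$. So we can name them $e,e'$ with $e\notin\Gamma$ and $e'\notin Q$. Reveal $e$ at the start. This costs $g(e)\le r_e$, since $e$ is first in the list if $e\in Q$. Put $r'_e=0$, $r'_{e'}=r_{e'}-a$, and $r'=r$ elsewhere. Lemma \ref{tri}(i) gives $g(e'|e)\le r'_{e'}$.

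If $\Delta$ does not have two forward arcs, reveal nothing at the start and put $r'=r$.

\subsubsection*{2) The steps}
Visit the users in the given order. At user $v$, reveal $\Out(v)$ and then $\In(v)$. The backward arcs of $\Out(v)$ enter earlier users, so they are already revealed. Hence $\Out(v)$ costs at most $r'(\Out(v)\cap X)$, where we use (\ref{costq}) if $v=q$.

For $v\ne p$, the set $\In(v)$ then costs nothing. For $v=p$, the arcs of $J\cap X$ are already revealed, and so is $Q$ unless $p\prec q$. By (\ref{costp}), the set $\In(p)$ costs at most $d(J\setminus X)+t[p\prec q]$. Summing these estimates proves the lemma without its last term.

We record which previously revealed arcs the estimate at $v$ uses. It uses only $e$ and the backward arcs of $\Out(v)$ and, if $v=p$, arcs of $Q$ and of $J\cap X$.

\subsubsection*{3) Saving $b$}
Suppose that $\Gamma$ has two forward arcs. Write its arcs as $x=ij$, $y=jk$, $z=ki$, with $i\prec j\prec k$. If $B$ meets $\Gamma$ and $C\subseteq A\setminus\Gamma$, then Lemma \ref{tri}(ii) gives
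\begin{equation}\label{save}
g(B\setminus\Gamma\,|\,C)=g(B|C)-g(B\cap\Gamma\,|\,B\setminus\Gamma,C)\le g(B|C)-b .
\end{equation}
We apply this at one step, with $C$ the revealed arcs outside $\Gamma$. Recall that $e$ and $Q$ lie outside $\Gamma$.

Suppose that $k\ne p$. At user $j$, take $B=\delta(j)\setminus\{x\}$. The estimate of part 2 bounds $g(B|C)$. For $j\ne p$ this holds because the estimate uses no arc of $\Gamma$. For $j=p$, the arc $x$ is last in the list of $J$, so (\ref{costp}) applies with $J'=J\setminus\{x\}$. Revealing only $B\setminus\Gamma$ therefore saves $b$. Since $x$ was revealed at $i$, only $y$ is postponed. It is a forward arc that does not enter $p$, so no later estimate uses it. It is obtained at no cost at user $k$.

Suppose that $k=p$. At user $i$, take $B=\delta(i)$. The estimate at $i$ uses no arc of $\Gamma$, so revealing only $B\setminus\Gamma$ saves $b$. This postpones $x$ and $z$. No later estimate uses $x$, and only the estimate at $k$ uses $z$. User $j$ obtains $x$ at no cost. At that point all of $\Out(i)$ is revealed, and it determines $z$ because $i\ne p$. So $z$ is available before the step at $k$.

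In both cases all other estimates are unchanged, and the total drops by $b$. \hfill$\square$

\end{document}
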